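# An almost polynomial approximation scheme for the multiple probabilistic covering location problem on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple probabilistic covering location problem (MPCLP), in which $K$ facilities, possibly co-located, cover customers jointly and at random. On arbitrary networks, no polynomial algorithm beats the greedy ratio $1-1/e$ unless P = NP. We show that this barrier disappears on planar networks, on all networks excluding a fixed minor, and in the Euclidean plane. We assume only that a nearer facility is at least as likely to cover a customer as a farther one. For every fixed $\varepsilon>0$, we obtain a randomized $(1-\varepsilon)$-approximation in time $N^{O((\log\log N)^4)}$ times a fixed polynomial in the input length. Here $N$ is the smaller of $K$ and the reciprocal of the least positive coverage probability. Under Gap-ETH, the exponent of $N$ cannot be a constant independent of $\varepsilon$, even on trees. The algorithm reduces the number of candidate facilities to nearly $K$ and then rounds a disjunctive linear programming relaxation.

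## 1 Introduction

In the maximal covering location problem (MCLP) of Church and ReVelle (1974), one nearby facility covers a customer with certainty. Later models let coverage fail at random (Daskin, 1983) or decay with distance (Berman et al., 2003). The MPCLP (Berman et al., 2019) combines these features through the joint coverage function of Drezner and Drezner (2014). Facilities then cooperate, and it can pay to open many of them at one location.

Álvarez-Miranda and Sinnl (2019) and Wang, Chen and Ljubić (2025) developed branch-and-cut algorithms for the MPCLP. The latter strengthen the linear programming (LP) relaxation with inequalities for single customers and solve most benchmark instances. Less is known about the worst case. The greedy algorithm achieves $1-1/e$ (Nemhauser et al., 1978), which is optimal on arbitrary networks (Feige, 1998). Location problems, however, are usually posed in the plane or on nearly planar road networks. We know of no better guarantee for the MPCLP there, or even on trees.

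### 1.1 Contributions and outline

This paper shows that on such networks the MPCLP can be solved to any fixed accuracy in almost polynomial time.

- We give an approximation scheme that allows arbitrary demands, edge lengths, dependence parameter and customer-specific decay functions (Theorem 2.1). It relaxes neither the number of facilities nor the coverage radii.
- We show that, under Gap-ETH, there is no scheme with running time $f(\varepsilon)$ times a fixed polynomial, even on trees (Theorem 2.2).

We do not obtain polynomial time on all instances: a factor $(\log\log N)^4$ remains in the exponent.

Section 2 states the problem and the results. Section 3 reduces the size of an instance. Section 4 arranges the remaining sites in a hierarchy, and Section 5 rounds an LP along it. Section 6 concludes.

### 1.2 Solution approaches

The closest approximation schemes concern models in which only the best open facility matters to a customer. Local search gives polynomial-time schemes for geometric maximum coverage (Chaplick et al., 2018) and for $k$-median in minor-free graphs (Cohen-Addad et al., 2019). Backurs and Har-Peled (2020) handle arbitrary nearest-facility decay in fixed dimension; see also He et al. (2026). For maximum coverage with bounded VC-dimension, there are schemes whose running time is exponential in $K$ (Badanidiyuru et al., 2012; Bhore et al., 2026). With cooperation, many distant facilities can substitute for one near facility, and local search fails (Example 2.3).

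We use two geometric theorems. One is the shallow packing lemma (Dutta et al., 2016; Mustafa, 2016). The other is the separator theorem for region intersection graphs, claimed by Lee (2017) and proved by Davies et al. (2026). Our relaxation follows Balas (1979) and Sherali and Adams (1990). Bounding the effect of conditioning by a potential is an idea of Barak et al. (2011) and Raghavendra and Tan (2012).

## 2 Problem formulation

### 2.1 Problem definition and main results

The locations $i\in\mathcal I$ and customers $j\in\mathcal J$ are vertices of a connected undirected graph $G$ with nonnegative edge lengths. We assume that $G$ excludes a fixed graph $H$ as a minor. Let $D_{ij}$ be the distance from $i$ to $j$, and fix a shortest path $Q_{ij}$. Given rational demands $d_j>0$, probabilities $p_{ij}$ and $\theta\in[0,1]$, the problem is

$$
\max\Big\{\sum_{j}d_j\Big(\theta\max_{i:\,y_i\ge1}p_{ij}+(1-\theta)\big(1-\prod_i(1-p_{ij})^{y_i}\big)\Big):\ y\in\mathbb Z_{\ge0}^{\mathcal I},\ \sum_iy_i\le K\Big\}.
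$$

Our only assumption on the probabilities is

$$
D_{i'j}\le D_{ij}\ \Longrightarrow\ p_{i'j}\ge p_{ij}. \tag{M}
$$

Let $L$ be the input length, $p_{\min}$ the least positive probability, and $N=\max\{16,\min\{K,1/p_{\min}\}\}$.

**Theorem 2.1.** *For every $H$ and $\varepsilon>0$, a randomized algorithm finds a feasible solution of the MPCLP with expected value at least $(1-\varepsilon)\mathrm{OPT}$ in time*
$$N^{C(\log\log N)^4}\,L^{c},$$
*where $C$ depends only on $H$ and $\varepsilon$, and $c$ depends only on $H$.*

**Theorem 2.2.** *Under the randomized Gap-ETH, no algorithm achieves this guarantee for all $\varepsilon$ in time $f(\varepsilon)L^{c}$ with $c$ fixed. This holds even if $G$ is a tree, $\theta=0$ and $K\le L$.*

Theorem 2.2 is proved in Appendix C. We make two remarks on Theorem 2.1.

First, the running time is $f(\varepsilon)L^{c+1}$ whenever $\log N\le\log L/(\log\log L)^5$. For linear decay between integer radii $r<R$ with integer edge lengths, $1/p_{\min}\le R-r$. Thus bounded $R-r$ gives polynomial time for every $K$.

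Second, the theorem covers finite sets of locations and customers in the Euclidean plane. Take $G$ to be the plane graph formed by all location–customer segments $Q_{ij}$. The algorithm uses $G$ only to decide which of these paths meet.

**Example 2.3.** Fix $a>1$ and let $K\ge 2a$. Take a star with $K$ edges of length $1-a/K$, a unit-demand customer at each leaf, and a location at each vertex. Let $\theta=0$ and $p_{ij}=(1-D_{ij})^+$. Opening $m$ facilities at the center and $K-m$ at distinct leaves leaves demand $m(1-a/K)^m$ uncovered. This is zero at $m=0$, but it decreases in $m$ for $m\ge K/a$. Hence no exchange of at most $(1-1/a)K$ facilities improves the solution $m=K$, whose approximation ratio tends to $1-e^{-a}$.

From now on, $c$ denotes constants depending only on $H$. The constants $C$ and those in $O(\cdot)$ may also depend on the accuracy. "Polynomial time" means that the degree is independent of the accuracy. For a vector $z$, we write $z(X)=\sum_{i\in X}z_i$.

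### 2.2 A piecewise linear formulation

We work with the set optimization problem

$$
\max_{S\subseteq\mathcal I,\ |S|\le K}F(S),\qquad F(S)=\sum_j\mu_j\min\{1,w_j(S)\},\qquad w_j(S)=\sum_{i\in S}w_{ij}, \tag{PL}
$$

where $\mu_j>0$ and the weights $w_{ij}\in[0,1]$ satisfy (M). We call the elements of $\mathcal I$ *sites*; several sites may share a vertex. We write $F_{J'}$ for the part of $F$ due to a set $J'$ of customers.

The function $F$ is monotone and submodular. In particular, if the sites of a set $U$ are added in some order with marginal gains $m(i)$, then

$$
F(S)\ge\sum_{i\in S}m(i)\qquad\text{for all }S\subseteq U. \tag{1}
$$

**Theorem 2.4.** *Theorem 2.1 holds for* (PL), *with the least positive weight $w_{\min}$ in place of $p_{\min}$.*

*Proof of Theorem 2.1 from Theorem 2.4.* Fix a customer $j$. Let $t_1<t_2<\cdots$ be its distinct positive probabilities, and let $t_0=0$. Its maximum term equals
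$$\sum_k(t_k-t_{k-1})\min\Big\{1,\sum_{i:\,p_{ij}\ge t_k}y_i\Big\},$$
which uses only the weights $0$ and $1$.

Its product term is $f(\sum_ia_{ij}y_i)$, where $f(W)=1-e^{-W}$ and $a_{ij}=-\ln(1-p_{ij})\in[p_{ij},\infty]$. Interpolate $f$ linearly at $0,\varepsilon,\dots,\lceil\varepsilon^{-2}\rceil\varepsilon$, and extend the result $\tilde f$ by a constant. Then $(1-\varepsilon)f\le\tilde f\le f$. By concavity, $\tilde f$ is a nonnegative combination of the functions $\min\{1,W/(k\varepsilon)\}$. For integer $y$, each of them is a term of (PL) with weights $\min\{1,a_{ij}/(k\varepsilon)\}$. Round the data down to rationals within a factor $1-\varepsilon$, preserving their order. Then $1/w_{\min}=O(1/p_{\min})$.

If $K\le|\mathcal I|/\varepsilon$, create $K$ sites per location and apply Theorem 2.4. Otherwise, maximize the concave piecewise linear objective over real $y\ge0$ with budget $(1-\varepsilon)K$, and round up. In both cases we lose a factor $1-c\varepsilon$, and we rescale $\varepsilon$. ∎

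The same interpolation works for $f(W)=W/(1+W)$. So the scheme also applies to maximum capture under Huff or logit choice when the attractions satisfy (M), with or without co-location.

### 2.3 Two properties of balls

For a customer $j$ and each positive value $t$ among its weights, call $B=\{i:w_{ij}\ge t\}$ a *ball of $j$*. By (M), it consists of all sites within some distance of $j$. Let $t^-$ be the next smaller weight of $j$, or $0$ if there is none. Put $a_B=t-t^-$, and call $\nu_B=\mu_ja_B$ the *weight* of $B$. Balls of different customers are regarded as distinct. We have
$$w_j(S)=\sum_{B\text{ of }j}a_B|S\cap B|.$$

An instance is *light* if
$$F(\{i\})=\sum_j\mu_jw_{ij}=\sum_{B\ni i}\nu_B\le1\qquad\text{for all sites }i.$$
A ball *separates* two sites if it contains exactly one of them. A *link* is a pair $(i,B)$ with $i\in B$. The next two lemmas are proved in Appendices A and B.

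**Lemma 2.5.** *Consider any set of balls of a light instance, of total weight $V$, and let $0<\delta\le1$. In polynomial time, the sites can be partitioned into at most $c(1+V)\delta^{-c}$ classes such that those balls which separate any two given sites of a class weigh at most $\delta$ in total. Moreover, balls induce at most $ck^c$ distinct subsets on any $k$ sites.*

**Lemma 2.6.** *In a light instance, let $z\in\mathbb Q_{>0}^{\mathcal I}$, and give each link $(i,B)$ the cost $z_i\nu_B$. Let $\mathcal L$ be a set of links whose sites form a subset $X'$ of $X\subseteq\mathcal I$, and put*
$$\Xi=\sum_{(i,B)\in\mathcal L}z_i\nu_B\,z(B)+\sum_{i\in X'}z_i^2 .$$
*In polynomial time, one can delete links of total cost at most $c\sqrt\Xi$ from $\mathcal L$ and partition $X$ into at most five parts such that:*

1. *each part is a singleton or has $z$-value at most $\frac34z(X)$;*
2. *the remaining links of each customer have all their sites in one part.*

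## 3 Preprocessing

### 3.1 Reduction to light instances

**Lemma 3.1.** *To prove Theorem 2.4, it suffices to solve light instances, in the stated time, with expected additive error $\varepsilon^2K$.*

*Proof.* Assume $\varepsilon<1$ and $K<|\mathcal I|$. Let $S_0$ result from $\lfloor\varepsilon K\rfloor$ greedy steps, and let $\lambda$ be the largest remaining marginal gain. Then $\lambda K\le\mathrm{OPT}/\varepsilon$. If $\lambda=0$, then $S_0$ is optimal.

Otherwise, remove $S_0$ and all customers with $w_j(S_0)\ge1$. For the others, set
$$\mu'_j=\frac{\mu_j(1-w_j(S_0))}{\lambda},\qquad w'_{ij}=\min\Big\{1,\frac{w_{ij}}{1-w_j(S_0)}\Big\}.$$
The new objective is $(F(S\cup S_0)-F(S_0))/\lambda$. The new instance is light and satisfies (M), and $w_{\min}$ has not decreased.

Additive error $\varepsilon^2K$ gives $\mathbb E F(S\cup S_0)\ge(1-\varepsilon)\mathrm{OPT}$. Order $S\cup S_0$ arbitrarily and keep the $K$ sites with the largest marginal gains. By (1), they retain a fraction $1/(1+\varepsilon)$ of the value. ∎

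Henceforth the instance is light, so $\mathrm{OPT}\le K$. Fix $\delta\le1/2$ with $1/\delta$ an integer, and put
$$h=\big\lceil\log_2\min\{K,1/w_{\min}\}\big\rceil .$$

### 3.2 A nearly linear number of sites

**Proposition 3.2.** *In polynomial time, one can find a set of at most $(h+2)^CK$ sites that contains a feasible solution of value at least $\mathrm{OPT}-3\delta K$.*

The idea is that $2^s$ similar facilities are useful together only through weights of order $2^{-s}$ or less. Such small weights distinguish correspondingly few types of sites.

*Proof.* We first construct a set of sites $U$ from a given set of customers $J_0$.

Write $w_i=(w_{ij})_j$ and $w_i^s=(\min\{w_{ij},2^{-s}\})_j$. Let $\|v\|=\sum_{j\in J_0}\mu_j|v_j|$ and $\delta'=\delta/(h+2)$. For $s=0,\dots,h$, consider the light instance with customers $J_0$ and weights $w^s$. Its balls weigh at most $2^{-s}\mu(J_0)$ in total. Those separating $i$ and $i'$ weigh exactly $\|w_i^s-w_{i'}^s\|$. Lemma 2.5 therefore gives a partition $\mathcal P_s$ with
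$$|\mathcal P_s|\le c\,(1+2^{-s}\mu(J_0))\,\delta'^{-c},\qquad \|w_i^s-w_{i'}^s\|\le\delta'\ \text{ within each class}.$$
Give each class of $\mathcal P_s$ the quota $2^{s+1}$. Add the partition $\mathcal P_{h+1}=\{\mathcal I\}$ with quota $K$.

Starting from $U=\varnothing$, process all classes in any order. Each class *acquires* members not yet in $U$ and adds them to $U$, until it meets its quota or has no such member left. It always takes a member with the largest marginal gain for $F_{\mathcal J\setminus J_0}$. Finally, let
$$J_1=J_0\cup\{j:w_j(U)>\delta\}.$$
Since $2^h\le2K$ and the instance is light,

$$
|U|\le(h+2)^C(K+\mu(J_0)),\qquad \mu(J_1)\le\mu(J_0)+|U|/\delta. \tag{2}
$$

Let $O$ be optimal. We claim that some $S\subseteq U$ with $|S|=|O|$ satisfies

$$
F(S)\ge F(O)-F_{J_1\setminus J_0}(O)-2\delta K. \tag{3}
$$

Define an injection $\phi:O\to U$, beginning with the identity on $O\cap U$. Take each $o\in O\setminus U$ in turn. Every class containing $o$ has met its quota. Let $s(o)$ be the least $s$ such that the class of $o$ in $\mathcal P_s$ has acquired a site not yet in the image, and let $\phi(o)$ be such a site. The last quota ensures that $s(o)$ exists. Put $S=\phi(O)$.

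*Customers outside $J_0$.* When $\phi(o)$ was acquired, its gain was at least that of $o$. This is at least $(1-\delta)\sum_{j\notin J_1}\mu_jw_{oj}$. By (1),
$$F_{\mathcal J\setminus J_0}(S)\ge F_{\mathcal J\setminus J_1}(O)-\delta K.$$

*Customers in $J_0$.* Let $\|\cdot\|_*$ be the restriction of $\|\cdot\|$ to $J^*=\{j\in J_0:w_j(S)<1\}$. Only these customers can lose value, so
$$F_{J_0}(O)-F_{J_0}(S)\le\sum_{o\in O\setminus U}\|(w_o-w_{\phi(o)})^+\|_* .$$
Fix $o$ and $k<s(o)$. The set $S$ contains $2^{k+1}$ sites from the class of $o$ in $\mathcal P_k$. The average of their vectors $w^k$ is within $\delta'$ of $w_o^k$, and is less than $2^{-k-1}$ on $J^*$. Hence

$$
\|w_o^k-w_o^{k+1}\|_*=\|(w_o^k-2^{-k-1})^+\|_*\le\delta'. \tag{4}
$$

If $s=s(o)\le h$, then
$$w_o-w_{\phi(o)}\le\sum_{k<s}(w_o^k-w_o^{k+1})+|w_o^s-w_{\phi(o)}^s|,$$
so $o$ contributes at most $(h+1)\delta'$. If $s(o)=h+1$, then $2^{h+1}\le K$, which forces $w_{\min}\ge2^{-h}$. In this case $w_o^h=2(w_o^h-w_o^{h+1})$, and (4) gives $\|w_o\|_*\le(h+2)\delta'$. Each $o$ thus contributes at most $\delta$, proving (3).

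Run the construction $1/\delta$ times, starting with $J_0=\varnothing$ and using each $J_1$ as the next $J_0$. The sets $J_1\setminus J_0$ are disjoint, so $F_{J_1\setminus J_0}(O)\le\delta K$ in some round. By (2), the union of the sets $U$ has the required size. ∎

### 3.3 Splitting into small instances

Keep only these sites, so that $|\mathcal I|\le\kappa_0K$ with $\kappa_0=(h+2)^C$.

**Proposition 3.3.** *In polynomial time, one can form subinstances with disjoint sets of sites and disjoint sets of customers, each with $2^{O(h+1)}$ sites, whose objectives sum to a function between $F-2\delta K$ and $F$.*

*Proof.* If $2^h\ge K$, no splitting is needed. Otherwise $w_{\min}\ge2^{-h}$. Delete the customers that have positive weight at more than $M=\kappa_02^h/\delta$ sites. By lightness, their total demand is at most $2^h|\mathcal I|/M\le\delta K$.

Apply Lemma 2.6 recursively with $z\equiv1$ until all parts have at most $n_0$ sites. Splitting a part $X$ costs at most $c\sqrt{(M+1)|X|}$. Share this cost equally among its sites. Since part sizes fall geometrically, each site pays $O(\sqrt{M/n_0})$ overall. For a suitable $n_0=O(M\kappa_0^2)$, the total is at most $\delta K$.

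Assign each customer that still has links to the part containing them, with its original weights on that part. This lowers the value of any set by at most the cost of the deleted links. ∎

## 4 A hierarchy of sites and balls

In this section and the next, consider a light instance with $n$ sites, and an integer $\ell\ge\max\{4,\log_2n\}$.

A *hierarchy* consists of the following data.

- A rooted tree whose nodes $v$ carry sets $I_v$. The root carries $\mathcal I$, each internal node is partitioned by at most five children, and the leaves are the singletons.
- Numbers $z_i\ge1$ with $z(\mathcal I)=2n$, such that $z(I_u)\le\frac34z(I_v)$ for every non-leaf child $u$ of $v$. The depth is therefore $O(\ell)$.
- A set of *placed* balls. Each has a node $v(B)$ and a set $A_B\subseteq I_{v(B)}$.

We require four properties.

- **(H1)** The placed balls of each customer lie on one root–leaf path.
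- **(H2)** The balls placed on any root–leaf path weigh at most $\Lambda=O(\ell)$ in total.
- **(H3)** At each node there are only $\ell^{O(1)}$ distinct sets $A_B$.
- **(H4)** For each site $i$, the balls with $i\in A_B\setminus B$ weigh at most $\delta$ in total.

Set $A_B=\varnothing$ for unplaced balls, and let $\mathrm{loss}_i\in[0,1]$ be the total weight of the balls with $i\in B\setminus A_B$. The surrogate objective
$$\tilde F(S)=\sum_j\mu_j\min\Big\{1,\sum_{B\text{ of }j}a_B|S\cap A_B|\Big\}$$
then satisfies

$$
F(S)-\sum_{i\in S}\mathrm{loss}_i\le\tilde F(S)\le F(S)+\delta|S|. \tag{5}
$$

**Proposition 4.1.** *In polynomial time, one can compute a list of hierarchies over which every site has average loss at most $7\delta$.*

*Proof.* Given a probability vector $\xi$ on the sites, we first build a hierarchy with $\sum_i\xi_i\mathrm{loss}_i\le4\delta$. Put $z_i=1+n\xi_i$ and $\rho=\delta^2/(c\ell)$, with $c$ sufficiently large.

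*Building the tree.* Each node $v$ receives a set of links with sites in $I_v$, and the root receives all links. Place at $v$ every ball $B$ that has a link there and satisfies $z(B)\ge\rho z(I_v)$. Set $A_B=B\cap I_v$ and remove the links of $B$. At a leaf, this removes all links. At any other node, apply Lemma 2.6 to $I_v$ and the remaining links, and pass the undeleted links to the resulting children.

The links of a customer pass to a single child, so (H1) holds. Also, $i\in A_B$ unless Lemma 2.6 deleted $(i,B)$.

Let $\Xi_v$ be the value of $\Xi$ at an internal node $v$. While a link $(i,B)$ contributes to $\Xi_v$, the ratio $z(B)/z(I_v)$ is below $\rho$, and it grows by a factor of at least $4/3$ per step. These ratios therefore sum to at most $4\rho$. The same holds for the ratios $z_i/z(I_v)$ while site $i$ contributes. Hence $\sum_v\Xi_v/z(I_v)\le16\rho n$. By the Cauchy–Schwarz inequality, the deleted links cost at most
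$$c\sum_v\sqrt{\Xi_v}\le c\Big(\sum_vz(I_v)\Big)^{1/2}\Big(\sum_v\frac{\Xi_v}{z(I_v)}\Big)^{1/2}\le c'n\sqrt{\rho\ell}\le\delta n.$$

*Enforcing* (H2). Let $\Lambda_i$ be the weight placed on the path to the leaf $\{i\}$. Then
$$\sum_iz_i\Lambda_i=\sum_{B\text{ placed}}\nu_Bz(I_{v(B)})\le\frac1\rho\sum_B\nu_Bz(B)\le\frac{2n}\rho .$$
Set $\Lambda=2/(\rho\delta)$. Withdraw the balls at every node whose path from the root, including the node itself, carries more than $\Lambda$. This affects only sites with $\Lambda_i>\Lambda$, whose total $z$-value is at most $\delta n$.

*Enforcing* (H3). At each node $v$, apply Lemma 2.5 to $I_v$ and the balls placed at $v$, with accuracy $\delta$ divided by the number of levels. There are $\ell^{O(1)}$ classes. Choose a representative of each, and redefine $A_B$ as the union of the classes whose representatives lie in $B$. The last assertion of Lemma 2.5 gives (H3). Each site changes membership in balls of total weight at most $\delta$, which gives (H4).

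Altogether $\sum_iz_i\mathrm{loss}_i\le4\delta n$, and so $\sum_i\xi_i\mathrm{loss}_i\le4\delta$.

Now use multiplicative weights (Arora et al., 2012). Build $\ell/\delta$ hierarchies, each time taking $\xi_i$ proportional to the product of $1+\mathrm{loss}_i$ over the previous ones. The sum of these products grows by a factor of at most $1+4\delta$ per round. As $1+x\ge2^x$ on $[0,1]$, every site has average loss at most $\delta+\log_2(1+4\delta)\le7\delta$. ∎

## 5 A disjunctive relaxation and its rounding

**Proposition 5.1.** *Suppose $n\le\kappa K$ with $1\le\kappa\le\ell^C$. A feasible set of expected value at least $\mathrm{OPT}-35\delta K$ can be found in time $2^{O(\ell\log^4\ell)}L^c$.*

We run the following algorithm on each hierarchy of Proposition 4.1 and return the best result. It branches on facility counts until the relaxation predicts the counts $|S\cap A_B|$ well on average.

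### 5.1 The relaxation

Place an artificial ball $B_0$ at the root, with $A_{B_0}=\mathcal I$, weight $1$ and no customer. It will control the number of facilities. Every site now lies in sets $A_B$ of total weight at most $3$.

Let $g$ be the least positive integer with $2\kappa(\Lambda+1)(3/4)^{g/2}\le\delta$, and put
$$\gamma=\delta/g,\qquad q=\lceil g\ln(e\kappa)/\delta^2\rceil .$$
Thus $g=O(\log\ell)$ and $q=O(\log^2\ell)$.

A *test* of an internal node $v$ is a pair $(B,u)$, where $u$ is a child of $v$ and $B$ is placed at $v$ or at one of its $g-1$ nearest ancestors. Its weight is $\nu_B$ and its *test set* is $A_B\cap I_u$. The test set of a leaf is its singleton.

Let $\omega_v$ be the total weight of the tests of $v$, and let $q_v=\lceil q\omega_v\rceil$. Along any root–leaf path, $\sum_v\omega_v\le5g(\Lambda+1)$. Hence the maximum $T$ of $1+\sum_vq_v$ over these paths is $O(\ell\log^3\ell)$.

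Partition $\{0,\dots,n\}$ into $O(\ell/\gamma)$ intervals $\beta$ with $\max\beta\le(1+\gamma)\min\beta$. Both $\{0\}$ and $\{1\}$ are among them. A *state* $\sigma$ assigns intervals to at most $T+1$ distinct test sets from one root–leaf path. By (H3), there are at most $n\ell^{O(T)}=2^{O(\ell\log^4\ell)}$ states.

For each state, introduce nonnegative variables $x^\sigma$, $y_i^\sigma$ and $\eta_j^\sigma$. The relaxation maximizes $\sum_j\mu_j\eta_j^\varnothing$ subject to $x^\varnothing=1$ and

$$
\begin{aligned}
&y_i^\sigma\le x^\sigma,\qquad y^\sigma(\mathcal I)\le Kx^\sigma,\\
&\eta_j^\sigma\le x^\sigma,\qquad \eta_j^\sigma\le\sum_{B\text{ of }j}a_B\,y^\sigma(A_B),\\
&x^\sigma\min\beta\le y^\sigma(A)\le x^\sigma\max\beta\qquad\text{for }(A,\beta)\in\sigma,\\
&(x,y,\eta)^\sigma=\sum_\beta(x,y,\eta)^{\sigma+(A,\beta)} .
\end{aligned}
\tag{LP}
$$

The last equation is imposed whenever $A$ is unassigned in $\sigma$ and the extensions $\sigma+(A,\beta)$ are states.

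A feasible set $S$ gives a solution of value $\tilde F(S)$. On the states that $S$ satisfies, use $x=1$, its incidence vector and its coverage values. On all other states, use zero. By (5) and Proposition 4.1, some hierarchy therefore has

$$
\mathrm{LP}\ge\mathrm{OPT}-7\delta K. \tag{6}
$$

### 5.2 The rounding procedure

Fix an optimal solution of (LP). For $x^\sigma>0$, write $\hat y^\sigma=y^\sigma/x^\sigma$ and $\hat\eta^\sigma=\eta^\sigma/x^\sigma$. To *branch on $A$* is to move from $\sigma$ to $\sigma+(A,\beta)$ with probability $x^{\sigma+(A,\beta)}/x^\sigma$. If $A$ is already assigned, we stay at $\sigma$. Both $\hat y$ and $\hat\eta$ are martingales under branching.

Process the tree from the root, which starts in the empty state.

1. An internal node $v$ repeats the following $q_v$ times: draw one of its tests, independently and with probability proportional to weight, and branch on its test set.
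2. Each child starts from the final state of its parent and uses independent randomness.
3. A leaf $\{i\}$ branches on $\{i\}$ and sets $Y_i=\hat y_i\in\{0,1\}$.

Open the sites with $Y_i=1$, and close arbitrary ones until at most $K$ remain. We write $\sigma_{v,t}$ for the state at $v$ after $t$ branchings, and $\sigma_v$ for its final state.

### 5.3 Analysis of the rounding

Let $\sigma$ assign at most $T$ test sets of a root–leaf path, and let $A$ be a test set of that path. With $\sigma'$ the result of branching on $A$, define
$$\mathrm{dev}(A,\sigma)=\mathbb E\,|\hat y^{\sigma'}(A)-\hat y^\sigma(A)|+\gamma\,\hat y^\sigma(A).$$
For $X\subseteq\mathcal I$, define the entropy $\Phi_X(\sigma)=\sum_{i\in X}\hat y_i^\sigma\ln(1/\hat y_i^\sigma)\ge0$.

**Lemma 5.2.**

(i) *If $\tau$ is obtained from $\sigma$ by branching on a fixed sequence of test sets of the same path, with at most $T$ sets assigned in total, then*
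$$\mathbb E\,|\hat y^\tau(A)-\hat y^\sigma(A)|\le\mathrm{dev}(A,\sigma).$$

(ii) *If $A\subseteq X$ and $\Delta=\Phi_X(\sigma)-\mathbb E\,\Phi_X(\sigma')$, then $\Delta\ge0$ and*
$$\mathrm{dev}(A,\sigma)\le2\gamma\,\hat y^\sigma(A)+\Delta/(2\gamma).$$

*Proof.* (i) Branch on $A$ after $\tau$, obtaining $\tau'$. Each outcome has probability $x^{\tau'}/x^\sigma$. By the equations of (LP), the interval assigned to $A$ has the same law in $\tau'$ as in $\sigma'$. Couple the two states so that the intervals agree. Then
$$|\hat y^{\tau'}(A)-\hat y^{\sigma'}(A)|\le\gamma\,\hat y^{\sigma'}(A).$$
This proves the bound with $\tau'$ in place of $\tau$. Jensen's inequality gives it for $\tau$.

(ii) Site $i$ contributes $\mathbb E[\hat y_i^{\sigma'}\ln(\hat y_i^{\sigma'}/\hat y_i^\sigma)]\ge0$ to $\Delta$. Let $Z=\hat y^{\sigma'}(A)$ and $m=\mathbb EZ$. The case $m=0$ is trivial. Otherwise, the log-sum inequality and Pinsker's inequality give
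$$\Delta\ge\mathbb E[Z\ln(Z/m)]\ge\frac{(\mathbb E|Z-m|)^2}{2m}.$$
Hence $\mathbb E|Z-m|\le\sqrt{2m\Delta}\le\gamma m+\Delta/(2\gamma)$. ∎

*Proof of Proposition 5.1.* The running time follows from the number of states. For a test $(B,u)$ of $v$, put
$$\mathrm{err}(B,u)=\frac2{q_v}\sum_{t=0}^{q_v-1}\mathbb E\,\mathrm{dev}(A_B\cap I_u,\sigma_{v,t}).$$
Let $v'$ be any descendant of $v$. Condition on the tests drawn, apply Lemma 5.2(i) twice from $\sigma_{v,t}$, and average over $t$. This gives

$$
\mathbb E\,\big|(\hat y^{\sigma_{v'}}-\hat y^{\sigma_v})(A_B\cap I_u)\big|\le\mathrm{err}(B,u). \tag{7}
$$

*The total error of the tests.* Let $\Delta_v=\mathbb E[\Phi_{I_v}(\sigma_{v,0})-\Phi_{I_v}(\sigma_v)]$. Each test is drawn with probability $\nu_B/\omega_v$, and $\omega_v/q_v\le1/q$. Lemma 5.2(ii) therefore yields
$$\sum_{(B,u)\text{ of }v}\nu_B\,\mathrm{err}(B,u)\le4\gamma\sum_{(B,u)\text{ of }v}\nu_B\,y^\varnothing(A_B\cap I_u)+\frac{\Delta_v}{\gamma q}.$$
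Each ball has tests on at most $g$ levels, so the sums on the right add up to at most $3gK$ over all $v$. The terms $\Delta_v$ telescope site by site. Using $y\ln(1/y)\le y\ln\kappa+1/\kappa$, we get
$$\sum_v\Delta_v\le\Phi_{\mathcal I}(\varnothing)\le K\ln(e\kappa).$$
Writing $\mathrm{err}_B=\sum_u\mathrm{err}(B,u)$, we conclude that

$$
\sum_B\nu_B\,\mathrm{err}_B\le12\gamma gK+\frac{K\ln(e\kappa)}{\gamma q}\le13\delta K. \tag{8}
$$

*The realized counts.* Let $B$ be placed at $v$, and write $u^-$ for the parent of $u$. Telescoping over $g$ levels gives
$$(Y-\hat y^{\sigma_v})(A_B)=\sum_{u:\,(B,u)\text{ a test}}(\hat y^{\sigma_u}-\hat y^{\sigma_{u^-}})(A_B\cap I_u)+\sum_{u\in\mathcal G}(Y-\hat y^{\sigma_u})(A_B\cap I_u),$$
where $\mathcal G$ consists of the internal nodes exactly $g$ levels below $v$.

The first sum is controlled by (7). Given the states $\sigma_u$ for $u\in\mathcal G$, the terms of the second sum are independent, have mean zero, and are bounded by $|I_u|\le z(I_u)$. Its variance is thus at most $\sum_{u\in\mathcal G}z(I_u)^2\le(3/4)^gz(I_v)^2$. Hence

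$$
\mathbb E\,|(Y-\hat y^{\sigma_v})(A_B)|\le\mathrm{err}_B+r_B,\qquad r_B:=(3/4)^{g/2}z(I_v). \tag{9}
$$

By (H2) and the choice of $g$,

$$
\sum_B\nu_Br_B\le(3/4)^{g/2}\cdot2n(\Lambda+1)\le\delta K. \tag{10}
$$

*The objective.* By (H1), each customer $j$ has a leaf at or below all its placed balls. Let $\tau_j$ be the final state of that leaf. Then $\mathbb E\sum_j\mu_j\hat\eta_j^{\tau_j}=\mathrm{LP}$. Identifying $Y$ with its support, the constraints of (LP) give
$$\tilde F(Y)\ge\sum_j\mu_j\hat\eta_j^{\tau_j}-\sum_j\sum_{B\text{ of }j}\nu_B\,|(Y-\hat y^{\tau_j})(A_B)|.$$
For a placed ball $B$ of $j$, summing (7) over the children of $v(B)$ shows that
$$\mathbb E\,|(\hat y^{\tau_j}-\hat y^{\sigma_{v(B)}})(A_B)|\le\mathrm{err}_B.$$
If $v(B)$ is a leaf, the left side is zero. Together with (9), this gives
$$\mathbb E\,\tilde F(Y)\ge\mathrm{LP}-\sum_{B\ne B_0}\nu_B(2\,\mathrm{err}_B+r_B).$$

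Since $\mathbb E\,Y(\mathcal I)\le K$, passing from $\tilde F$ to $F$ costs at most $\delta K$ by (5). By (9) for $B_0$, the expected number of sites closed at the end is at most $\mathrm{err}_{B_0}+r_{B_0}$. Each costs at most $1$. By (8) and (10), the expected final value is at least $\mathrm{LP}-28\delta K$. Now apply (6). ∎

### 5.4 Proof of Theorem 2.4

Apply Lemma 3.1 and Propositions 3.2 and 3.3. Consider each subinstance, with site set $X$, and each budget $k\le K$. If $k\ge\delta|X|/\kappa_0$, apply Proposition 5.1 with $\kappa=\kappa_0/\delta$ and $\ell=\Theta(h+1)$. Otherwise take the empty solution, which loses at most $\delta|X|/\kappa_0$.

A knapsack dynamic program selects the best combination of these solutions with total budget at most $K$. The result is at least as good as the combination that uses the budgets of an optimal solution. The expected additive error is therefore at most
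$$(3+2+1+35)\delta K=41\delta K.$$
Take $\delta\le\varepsilon^2/41$. As $h=O(\log N)$, the running time is $N^{O((\log\log N)^4)}L^c$. ∎

## 6 Conclusions

On minor-free networks and in the plane, the MPCLP can be approximated to any fixed accuracy in almost polynomial time. In particular, it is not APX-hard there unless NP has randomized quasi-polynomial algorithms. The constants are large, and we do not propose the scheme as a practical algorithm. It does suggest that the number of facilities in a ball is a useful quantity to branch on.

Two questions remain open. Can the factor $(\log\log N)^4$ be removed? Does Theorem 2.2 persist when all customers share one decay function?

## References

- Ackerman, E., Keszegh, B., Pálvölgyi, D. (2021). Coloring Delaunay-edges and their generalizations. *Comput. Geom.* 96.
- Álvarez-Miranda, E., Sinnl, M. (2019). An exact solution framework for the multiple gradual cover location problem. *Comput. Oper. Res.* 108.
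- Arora, S., Hazan, E., Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* 8.
- Backurs, A., Har-Peled, S. (2020). Submodular clustering in low dimensions. arXiv:2004.05494.
- Badanidiyuru, A., Kleinberg, R., Lee, H. (2012). Approximating low-dimensional coverage problems. *SoCG*.
- Balas, E. (1979). Disjunctive programming. *Ann. Discrete Math.* 5.
- Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Berman, O., Drezner, Z., Krass, D. (2019). The multiple gradual cover location problem. *J. Oper. Res. Soc.* 70.
- Berman, O., Krass, D., Drezner, Z. (2003). The gradual covering decay location problem on a network. *Eur. J. Oper. Res.* 151.
- Bhore, S., Chan, T. M., Manurangsi, P. (2026). Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.
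- Browne, R., Chang, H.-C. (2026). Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219.
- Chaplick, S., De, M., Ravsky, A., Spoerhase, J. (2018). Approximation schemes for geometric coverage problems. *ESA*.
- Church, R., ReVelle, C. (1974). The maximal covering location problem. *Pap. Reg. Sci. Assoc.* 32.
- Clarkson, K. L., Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- Cohen-Addad, V., Klein, P. N., Mathieu, C. (2019). Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.* 48.
- Daskin, M. S. (1983). A maximum expected covering location model. *Transp. Sci.* 17.
- Davies, J., Rzążewski, P., Spalding-Jamieson, J., Walczak, B. (2026). Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792.
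- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128.
- Drezner, T., Drezner, Z. (2014). The maximin gradual cover location problem. *OR Spectrum* 36.
- Dutta, K., Ezra, E., Ghosh, A. (2016). Two proofs for shallow packings. *Discrete Comput. Geom.* 56.
- Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45.
- He, Z., Cheng, T. C. E., Dong, J. (2026). When is heterogeneous distance-decay facility location tractable? arXiv:2607.16764.
- Lee, J. R. (2017). Separators in region intersection graphs. *ITCS*.
- Manurangsi, P., Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Mustafa, N. H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* 55.
- Nemhauser, G. L., Wolsey, L. A., Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* 14.
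- Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Sherali, H. D., Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.
- Wang, Y.-R., Chen, W.-K., Ljubić, I. (2025). An efficient branch-and-cut algorithm for the multiple probabilistic covering location problem. arXiv:2511.17128.

## Appendix A. Proof of Lemma 2.5

We use the shallow packing lemma in the following form (Dutta et al., 2016; Mustafa, 2016).

> Suppose a set system on $M$ elements has bounded VC-dimension, and its restriction to any $m$ elements has $O(mk^d)$ sets of size at most $k$, for all $m,k\ge1$. For $k\ge t\geq 1$, any subfamily of sets of size at most $k$ with pairwise symmetric differences larger than $t$ has $O(1+(M/t)(k/t)^d)$ members.

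The *trace* of a site is the set of balls containing it. We verify the hypotheses for traces by Voronoi contraction (see Browne and Chang, 2026) and random sampling (Clarkson and Shor, 1989; Ackerman et al., 2021). All constants here depend only on $H$.

*Traces of size two.* Take any $m$ balls, with repetitions allowed. For a ball $B$ with center $c_B$ and radius $\rho_B$, put $\varphi_B(x)=\rho_B-\mathrm{dist}(c_B,x)$. Assign each vertex $x$ to the ball maximizing $\varphi_B(x)$, breaking ties in a fixed order. If $x$ is assigned to $B$, then so is every vertex on a shortest $c_B$–$x$ path. The cells are thus connected, and contracting them gives an $H$-minor-free graph with $O(m)$ edges.

Suppose site $i$ has trace $\{B,B'\}$ and is assigned to $B$. Let $x$ lie on a shortest $c_{B'}$–$i$ path and be assigned to $B''$. Then
$$\varphi_{B''}(i)\ge\varphi_{B'}(x)-\mathrm{dist}(x,i)=\varphi_{B'}(i)\ge0,$$
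so $B''\in\{B,B'\}$. Hence either the two cells are adjacent or $c_{B'}$ is assigned to $B$. There are therefore at most $c_0m$ traces of size two, for a constant $c_0$.

*VC-dimension.* If $m$ balls are shattered, then $\binom m2\le c_0m$. So the traces have VC-dimension at most a constant $d$. The dual system has VC-dimension below $2^{d+1}$, and the Sauer–Shelah lemma gives the last assertion of Lemma 2.5.

*Traces of size at most $k$.* Let $k\ge2$, and join two balls if they lie in a common trace of size at most $k$. From any $m'$ balls, sample each with probability $1/k$. An edge among them becomes a trace of size two with probability at least $1/(ek^2)$. They therefore span at most $ec_0km'$ edges. So the balls can be ordered such that each has $O(k)$ later neighbors. A nonempty trace of size at most $k$ consists of its first ball and some later neighbors of that ball. By the Sauer–Shelah lemma, there are $O(mk^d)$ such traces.

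Choose greedily a maximal set of sites that are pairwise separated by weight more than $\delta/2$. To bound its size, replace each ball by $k\nu_B$ copies, where $k$ is a large common denominator. There are $kV$ copies, and every trace has size at most $k$. The shallow packing lemma with $t=k\delta/2$ bounds the number of chosen sites by $O((1+V)\delta^{-d-1})$. Assign every site to a chosen site from which it is separated by weight at most $\delta/2$. ∎

## Appendix B. Proof of Lemma 2.6

We use the following result (Davies et al., 2026, Theorems 1.2 and 1.3).

> If the intersection graph of a family of connected subgraphs of an $H$-minor-free graph has $E$ edges, then one can find in polynomial time $O(\sqrt E)$ vertices whose removal leaves two mutually nonadjacent sides, each with at most $2/3$ of the vertices.

Again, constants depend only on $H$. We may assume that $H$ is a complete graph on at least three vertices. Move each site to its own pendant vertex, attached by an edge of length zero, and extend the paths $Q_{ij}$ accordingly. The graph remains $H$-minor-free.

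Form two kinds of *objects*. A link $(i,B)\in\mathcal L$ of customer $j$ is the path $Q_{ij}$, with mass $z_i\nu_B$. A site $i\in X'$ is its pendant vertex, with mass $20z_i$. The total mass is at most $21z(X)$.

If the paths of two links $(i,B)$ and $(i',B')$ of customers $j$ and $j'$ meet, then
$$D_{i'j}+D_{ij'}\le D_{ij}+D_{i'j'}.$$
Hence $i'\in B$ or $i\in B'$. By lightness, the links whose sites lie in $B$ have mass at most $z(B)$. A site object meets only itself and its own links. Thus the products of masses, summed over all ordered pairs of intersecting objects including equal ones, total $O(\Xi)$.

Suppose there are $m\geq 1$ objects, and let $\tau=\max_{i\in X'}z_i/m$, so that $m\tau\le\sqrt\Xi$. Replace each object by $\lfloor\text{mass}/\tau\rfloor\le20m$ copies. The intersection graph of the copies has $O(\Xi/\tau^2)$ edges, and hence a separator of size $O(\sqrt\Xi/\tau)$.

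Call an object *cut* if it has no copy outside the separator. The cut objects have mass $O(\sqrt\Xi)$. Every other object belongs to exactly one side, and intersecting uncut objects belong to the same side. Each side has mass at most $14z(X)+O(\sqrt\Xi)$.

Delete the cut links and all links of cut sites, at cost $O(\sqrt\Xi)$. Let $X_1$ and $X_2$ be the sets of sites on the two sides. The paths of one customer share a vertex, so its remaining links have their sites in one of these sets. Moreover,
$$z(X_k)\le0.7z(X)+O(\sqrt\Xi)\qquad(k=1,2).$$
If some $z(X_k)$ exceeds $\frac34z(X)$, then $z(X)=O(\sqrt\Xi)$. In that case, or if $\mathcal L$ is empty, delete all links and take $X_1=X_2=\varnothing$.

The sites outside $X_1\cup X_2$ have no remaining links. List them in any order. Split the list into a maximal prefix of $z$-value at most $z(X)/2$, the next site, and the rest. The nonempty sets among these three, $X_1$ and $X_2$ form the required partition. ∎

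## Appendix C. Proof of Theorem 2.2

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form.

> For some $\beta>0$, no randomized $O(2^{\beta m})$-time algorithm distinguishes satisfiable 3-CNF formulas on $m$ variables, each occurring a bounded number of times, from those in which every assignment violates at least $\beta m$ clauses.

Put $\delta=\beta/10$, fix an integer $b$, and split the variables into $h=\lceil m/b\rceil$ groups of size at most $b$. Constants in $O(\cdot)$ may depend on $b$. Let $\mathrm{SAT}$ be the largest number of simultaneously satisfiable clauses.

*Encoding the formula.* Fix continuous functions $\chi_1,\dots,\chi_b:[0,\infty)\to[0,1]$, constant beyond $2$, whose joint values at the grid points $1+k2^{-b}$, $0\le k<2^b$, run through $\{0,1\}^b$. For $s\in\mathbb R_{\ge0}^h$, make variable $i$ of group $a$ true independently with probability $\chi_i(s_a)$. Let $\psi(s)$ be the expected number of satisfied clauses. Its maximum is $\mathrm{SAT}$ and is attained on the grid.

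Each clause contributes one of finitely many continuous functions of at most three of the numbers $e^{-s_a}\in[0,1]$. By the Weierstrass theorem, $\psi$ is uniformly within $\delta m$ of a linear combination of $O(m)$ functions $u=e^{-\alpha\cdot s}$ with $\alpha\ge0$. The coefficients and exponents are $O(1)$, and each $s_a$ occurs in $O(1)$ terms.

Call a function *available* if it is a constant plus a nonnegative combination of terms $-u$ and $u^2-2u$, each with some $u=e^{-\alpha\cdot s}$, $\alpha\ge0$. Let $\lambda_k(W)=2^k(1-e^{-W/2^k})$. For $W=\alpha\cdot s$, both $\lambda_k(W)$ and $e^{-W}+\lambda_k(W)$ are available. The latter follows from
$$\sum_{i=0}^{k-1}2^i\big(u^{2^{-i}}-2u^{2^{-i-1}}\big)=u-2^ku^{2^{-k}}.$$

In the approximation of $\psi$, replace each $e^{-W}$ that has a positive coefficient by $e^{-W}+\lambda_k(W)$. Then add nonnegative multiples of the $\lambda_k(s_a)$, so that the arguments of all $\lambda_k$-terms, weighted by their coefficients, sum to $\Theta\pi(s)$. Here $\Theta=O(1)$ is an integer and
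$$\pi(s)=s_h+\tfrac34\sum_{a<h}s_a.$$
We have $\lambda_k(W)\le W$, and $\lambda_k(W)\to W$ uniformly on bounded sets. For a large constant $k$, we thus obtain an available function $\Psi$ with $O(m)$ terms and

$$
\Psi-\Theta\pi\le\psi+\delta m\ \text{ everywhere},\qquad \Psi-\Theta\pi\ge\psi-2\delta m\ \text{ on }[1,2]^h. \tag{11}
$$

*The network.* Take a complete 4-ary tree of height $h$. Edges between heights $a-1$ and $a$ have length $4^{-a}$, and every internal vertex is a location. From a leaf, all ancestors are nearer than all other locations.

Let $M$ be a large constant multiple of $2^b$. If the ancestors of a leaf hold $y_1,\dots,y_h$ facilities, associate with the leaf the vector
$$s_a=\frac{y_1+\dots+y_a}{\Theta M4^a}.$$
The total number of facilities at internal vertices is $\Theta M\sum_{\text{leaves}}\pi(s)$. Every grid vector $s$ is realized at all leaves simultaneously by nonnegative integers $y_a$.

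*The customers.* For now, charge $1$ per facility. Attach a customer to a leaf by its own edge of length $1$. Give the ancestor at height $a$ the probability $p$ with
$$-\ln(1-p)=\sum_{a'\ge a}\frac{\alpha_{a'}}{\Theta M4^{a'}},$$
and give all other locations probability $0$. This satisfies (M), and the customer is missed with probability $u=e^{-\alpha\cdot s}$. With demand $d$, it contributes $d-du$.

If we also put a location with $p=1$ at the customer's own vertex, its best net contribution is $d-\min\{du,1\}$. Take $n'$ such customers, with demands $\sqrt{n'/i}$ for $i=1,\dots,n'$. Since
$$\int_0^1\min\{u/\sqrt t,1\}\,dt=2u-u^2,$$
their best net contribution is a constant plus $n'(u^2-2u)$, up to an error of $1$. For large $M$, we can thus realize a constant plus $M\Psi(s)$ at each leaf, within $\delta Mm$. This takes $O(m)$ customers of total demand $O(m)$ per leaf.

Choose $K=O(4^hm)$ large enough for any grid solution together with one facility at each customer's own location. Add $K$ remote unit-demand customers, each covered only by its own location, with probability $1$. They turn the cardinality constraint into the unit charge used above. By (11), for a computable constant $Z$,
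$$\big|\mathrm{OPT}-Z-4^hM\cdot\mathrm{SAT}\big|\le3\delta\,4^hMm .$$

The total demand is $O(4^hm)$. So for some $\varepsilon=\varepsilon(b)$, a $(1-\varepsilon)$-approximation in expectation distinguishes the two cases with probability at least $2/3$, by Markov's inequality. Rounding the data to $O(h)$ bits, preserving order, does not affect this.

The input length is $O(2^{c_1h})$ for an absolute constant $c_1$. A running time of $f(\varepsilon)L^c$ would thus be $O(2^{cc_1m/b})$, which contradicts Gap-ETH for large $b$. ∎
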